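# Averaging without convexity: The noise threshold for score estimation under a Poincaré inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free diffusion samplers obtain scores by averaging a Langevin process on a denoising posterior. Guarantees for this process usually require convexity, or a functional inequality for the posterior itself. We determine what follows from a Poincaré inequality, with constant $C$, for the target $\pi$ alone. At noise variance $\sigma^2$, we prove that every fixed observable of the stationary posterior process decorrelates at a rate of order $1/C$, up to a remainder $e^{-\Omega(\sigma^2/C)}$. The bound is dimension-free and holds on average over the noisy observation.

Consequently, suppose that the potential is smooth and $\sigma^2\gtrsim C\log(ed/\delta)$. Then one Langevin chain, started from a draw of $\pi$, samples the posterior in polynomial time to mean total variation error $\delta$. Averaging such chains estimates the score. The sampling result covers Gaussian observations of any smooth Lipschitz map, and has a version for reversible chains on finite spaces.

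The logarithm is necessary. For $C\le\sigma^2=o(C\log d)$, score estimation and posterior sampling require superpolynomially many queries in the worst case over polynomially smooth targets, even with access to samples from $\pi$.

## 1 Introduction

Sampling from an unnormalised density $\pi\propto e^{-V}$ is a basic task in statistics and the physical sciences. Diffusion samplers approach it through Gaussian smoothings of $\pi$, whose scores are expectations under denoising posteriors. These expectations can be computed with inner Markov chains (Huang et al., 2024; Grenioux et al., 2024). Cordero-Encinar et al. (2025) replace the inner loops by one fast Langevin process, and appeal to stochastic averaging.

All of these methods need the posterior process to forget its starting point. Cordero-Encinar et al. secure this through strong convexity of $V$, and propose functional inequalities as a weaker replacement. The obstacle is that such inequalities need not survive conditioning. Nor is the posterior a small perturbation of the target. Even for $\pi=\mathcal N(0,I_d)$, their mean Kullback–Leibler divergence is $\frac d2\log(1+\sigma^{-2})$, which remains large until $\sigma^2$ is of order $d$.

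We show that the relevant noise variance is logarithmic in $d$. For a target with Poincaré constant $C$, our contributions are the following.

- **Relaxation.** On average over the observation, the stationary posterior process decorrelates every fixed observable at rate $\Omega(1/C)$, up to a remainder $e^{-\Omega(\sigma^2/C)}$ (Theorem 4.1).
- **Polynomial-time algorithms.** Given smoothness, draws from $\pi$, and $\sigma^2\gtrsim C\log(ed/\delta)$, a single-loop scheme samples typical posteriors and estimates the score (Theorem 4.2 and Corollary 4.3). Posterior sampling extends to nonlinear observations and finite state spaces (Theorem 4.4).
- **A lower bound of the same order.** For $C\le\sigma^2\le cC\log d$, both tasks can require $d^{\Omega(C\log d/\sigma^2)}$ queries (Theorem 4.5).

The main idea is to grade functions of the slow and fast variables by their polynomial degree in the slow one. The Poincaré inequality of $\pi$ passes to the posterior in all degrees up to order $\sigma^2/C$. A slowly relaxing mode must therefore have almost all of its mass in high degrees. The functions that an annealing algorithm needs to relax have almost none there.

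## 2 Background and related work

### 2.1 Diffusion paths and denoising posteriors

Let $Y\sim\pi$ on $\mathbb R^d$ and $\xi\sim\mathcal N(0,I_m)$ be independent. For $F:\mathbb R^d\to\mathbb R^m$, define the observation and the posterior by

$$
X=F(Y)+\sigma\xi,\qquad \rho_{\sigma,x}(y)\propto\pi(y)\exp\Big(-\frac{|x-F(y)|^2}{2\sigma^2}\Big).\tag{1}
$$

When $F$ is the identity, $X$ has density $\mu_\sigma=\pi*\mathcal N(0,\sigma^2I)$, and

$$
\nabla\log\mu_\sigma(x)=\sigma^{-2}\big(\mathbb E[Y\mid X=x]-x\big).\tag{2}
$$

After rescaling, the diffusion path $\sqrt\lambda\,Y+\sqrt{1-\lambda}\,\xi$ is this model with $\sigma^2=(1-\lambda)/\lambda$. For general $F$, (1) is a Bayesian inverse problem with prior $\pi$.

### 2.2 The frozen process and stochastic averaging

Freezing the slow variable of a multiscale sampler at $x$ leaves the diffusion

$$
\mathrm dY_s=\nabla\log\rho_{\sigma,x}(Y_s)\,\mathrm ds+\sqrt2\,\mathrm dB_s.\tag{3}
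$$

We write $P_s^x$ for its semigroup. Averaging replaces the expectation in (2) by a time average of (3). Its error is governed by the decay of $P_s^xh-\rho_{\sigma,x}(h)$ for $h(y)=y$.

### 2.3 Related work

**Monte Carlo score estimation.** If $\nabla^2V\succeq-LI$, the denoising posterior is strongly log-concave for $\sigma^2<1/L$. Low-noise log-concavity is central to Huang et al. (2024) and Grenioux et al. (2024). Young et al. (2026) track the posteriors by sequential Monte Carlo. We treat the other end of the path, where the likelihood supplies no useful convexity.

**Annealing and localisation.** Introducing data gradually is a standard device (Chopin, 2002). Xun et al. (2025) anneal the noise of a linear measurement essentially as we do, for globally or locally log-concave priors. Our contribution is the analysis without such an assumption. Localisation schemes deduce functional inequalities for a measure from properties of its posteriors (Chen and Eldan, 2022). Huang et al. (2025) combine them with weak Poincaré inequalities to analyse annealing. We argue in the opposite direction, from the measure to its posteriors.

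**Hardness.** Song (2024) and Montanari and Vu (2025) give conditional hardness results for score estimation. Gupta et al. (2024) derive hardness of posterior sampling from one-way functions. Our lower bound borrows their idea of pairing a hidden input with its image under a function that is hard to invert. It holds unconditionally in the query model, at noise levels above the Poincaré constant.

## 3 Score estimation with a pinned slow process

To reach a prescribed observation $x$, we let the slow variable follow a Gaussian bridge that ends at $x$. The fast variable is never restarted.

**Algorithm 1.** The inputs are $x$, $\sigma$, a number of levels $n$, a time $s$ and a number of Euler steps $M$.

1. Draw independent $\zeta_1,\dots,\zeta_n\sim\mathcal N(0,I_m)$, with average $\bar\zeta$. Set
$$
O_i=x+\sigma\sqrt n\,(\zeta_i-\bar\zeta),\qquad X_k=\frac1k\sum_{i\le k}O_i,\qquad \sigma_k=\sigma\sqrt{n/k}.
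$$
2. Draw $\hat Y\sim\pi$.
3. For $k=1,\dots,n$, apply to $\hat Y$ the Euler–Maruyama scheme for (3) with parameters $(\sigma_k,X_k)$, using $M$ steps of size $s/M$.
4. Return $\hat Y$.

Let $\hat\rho_x$ be the law of the output. When $x$ is drawn from (1), the $O_i$ are conditionally independent observations of $F(Y)$, each with noise variance $n\sigma^2$. Thus each level adds one weak observation.

An approximate draw in step 2 adds its total variation error to the final error. Under the assumptions below, Langevin Monte Carlo supplies such a draw in time polynomial in $d$, $CL$, the inverse accuracy and the initial Rényi divergence (Chewi et al., 2022).

## 4 Theoretical guarantees

We use two assumptions.

**A1.** For all locally Lipschitz $g$, $\operatorname{Var}_\pi(g)\le C\,\mathbb E_\pi|\nabla g|^2$. The map $F$ is $1$-Lipschitz.

**A2.** The gradient $\nabla V$ is $L$-Lipschitz. The Jacobian $F'$ is $L_F$-Lipschitz in operator norm.

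Any other Lipschitz constant for $F$ can be absorbed into $\sigma$. The constants in A2 affect only the number of Euler steps. Expectations over $X$ always refer to the model (1).

### 4.1 Relaxation of the frozen process

**Theorem 4.1.** *Assume A1 and A2. Let $\sigma>0$ and $J=\lfloor\sigma^2/(64C)\rfloor$. For every $h\in L^2(\pi)$ and $s\ge0$,*

$$
\mathbb E\big|P_s^Xh(Y)-\rho_{\sigma,X}(h)\big|^2\le\big(e^{-s/(12C)}+27\cdot4^{-J}\big)\operatorname{Var}_\pi(h).
$$

The proof is in Appendix B. By reversibility, the left side is the mean autocovariance of the stationary process (3) at lag $2s$. For $F=\mathrm{id}$, integrating over lags and summing over coordinates gives, for that stationary process,

$$
\mathbb E\Big|\frac1T\int_0^T\frac{Y_s-X}{\sigma^2}\,\mathrm ds-\nabla\log\mu_\sigma(X)\Big|^2\le\frac{Cd}{\sigma^4}\Big(\frac{48C}{T}+27\cdot4^{-J}\Big).
$$

### 4.2 Posterior sampling and score estimation

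Theorem 4.1 starts the process from the posterior. The next result shows how to get there. Set

$$
\Lambda=\log(ed/\delta),\qquad \bar L=L+\sigma^{-2}+L_F\sqrt m/\sigma.
$$

**Theorem 4.2.** *There is an absolute constant $K$ with the following property. Assume A1 and A2, let $\delta\in(0,1)$, and suppose that $\sigma^2\ge KC\Lambda$. Run Algorithm 1 with*

$$
n=\lceil4Cd/\sigma^2+\Lambda\rceil,\qquad s=KC\Lambda,\qquad M=\lceil K(ns\bar L)^2d/\delta^2\rceil.
$$

*Then $\mathbb E\,\mathrm{TV}(\hat\rho_X,\rho_{\sigma,X})\le\delta$.*

The total Langevin time is $ns=O(C(d+\Lambda^2))$. The number of gradient evaluations is $O((C\bar L)^2d^4/\delta^2)$, up to powers of $\Lambda$.

**Corollary 4.3.** *There is an absolute constant $K'$ with the following property. Assume A1 and A2 with $F=\mathrm{id}$. Let $\eta\in(0,1)$ and $\sigma^2\ge K'C\log(ed/\eta)$. Using $\mathrm{poly}(d,CL,1/\eta)$ independent draws from $\pi$, gradient evaluations and arithmetic operations, one can compute $\hat s(X)$ with*

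$$
\sigma^2\,\mathbb E|\hat s(X)-\nabla\log\mu_\sigma(X)|^2\le\eta^2.
$$

Both results are proved in Appendix C.

### 4.3 Finite state spaces

The argument also applies when the fast process is a jump chain.

**A3.** The prior $\pi$ is positive on a finite set $\Omega$, and $P$ is a $\pi$-reversible kernel with spectral gap at least $\gamma\in(0,1]$. The map $F:\Omega\to\mathbb R^m$ satisfies $|F(y')-F(y)|\le\Delta$ whenever $P(y,y')>0$, and

$$
\sum_{y'}P(y,y')\langle\theta,F(y')-F(y)\rangle^2\le v|\theta|^2\qquad\text{for all }y\in\Omega,\ \theta\in\mathbb R^m.
$$

At each level of Algorithm 1, now use $s$ lazy Metropolis steps. Each step holds with probability $1/2$. Otherwise it proposes from $P$, and accepts with probability equal to the likelihood ratio at that level, capped at one.

**Theorem 4.4.** *There is an absolute constant $K$ with the following property. Assume A3, let $\delta\in(0,1)$, and set*

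$$
C=\max(\Delta^2,v/\gamma),\qquad n=\max\big(1,\lceil\operatorname{diam}(F(\Omega))^2/\sigma^2\rceil\big).
$$

*If $\sigma^2\ge KC\log(en/\delta)$ and $s=\lceil Kn^2/(\gamma\delta^2)\rceil$, then $\mathbb E\,\mathrm{TV}(\hat\rho_X,\rho_{\sigma,X})\le\delta$.*

The proof is in Appendix D.

### 4.4 Necessity of the logarithm

A *query* returns either $V$ and all its derivatives at a chosen point, or a fresh sample from $\pi$. Computation is unrestricted. Queries made before seeing $X$ count towards the total, so trained estimators are included.

**Theorem 4.5.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $F=\mathrm{id}$ and $1\le\sigma^2\le c\log d$. Consider a randomised algorithm that receives $X$ and makes at most $d^{\,c\log d/\sigma^2}$ queries. There is a target satisfying A1 and A2, with $C=1$ and $L=d^2$, such that:*

1. *if the algorithm returns a score estimate $\hat s$, then $\sigma^2\mathbb E|\hat s-\nabla\log\mu_\sigma(X)|^2\ge1$;*
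2. *if it returns a sample with law $\hat\rho_X$, then $\mathbb E\,\mathrm{TV}(\hat\rho_X,\rho_{\sigma,X})\ge1/2$.*

The proof is in Appendix E. Other values of $C$ follow by scaling. Thus, for polynomially smooth targets and a fixed small error, both tasks have polynomial complexity above a constant multiple of $C\log d$. Neither does when $C\le\sigma^2=o(C\log d)$.

## 5 Examples

**Nonlinear inverse problems.** Let $\pi=\mathcal N(0,I_d)$, and let $F$ be any $1$-Lipschitz map with Lipschitz Jacobian, such as a smooth neural network with normalised layers. Theorem 4.2 applies once $\sigma^2\ge K\log(ed/\delta)$. The curvature $L_F$ affects the running time polynomially and does not affect the threshold. The posterior need not be log-concave.

**Spin systems.** Let $\pi$ be any law on $\{\pm1\}^d$ whose Glauber dynamics has gap at least $1/(\tau d)$, with $\tau\ge1$, and let $F(y)=y$. Then $\Delta=2$, $v=4/d$ and $C=4\tau$. Theorem 4.4 gives polynomial-time denoising for $\sigma^2\gtrsim\tau\log(ed/\delta)$. No hypothesis on pinnings or external fields is needed.

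## 6 Discussion

A Poincaré inequality for a smooth target justifies averaging above a noise variance of order $C\log d$, and this order is optimal over that class.

The guarantees hold on average over observations from the model. They assert neither a spectral gap for the posterior nor accuracy at every $x$. They use draws from $\pi$, so they do not accelerate sampling from $\pi$ itself. We have not optimised the constants or the discretisation cost. Two questions remain open: whether a log-Sobolev inequality removes the logarithm, and whether, for a mixture, the Poincaré constants of the components can replace $C$.

## A Preliminaries

**Concentration.** Under A1, every $1$-Lipschitz $g$ satisfies

$$
\pi\big(g\ge\pi(g)+t\big)\le3e^{-t/\sqrt C},\qquad t\ge0\tag{4}
$$

(Bakry et al., 2014, Section 4.4). In particular, $F(Y)$ has moments of every order. This also holds trivially under A3.

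**Hermite grading.** Fix $\sigma$, and let $\mathcal H$ be the $L^2$ space of $(X,Y)$, with norm $\|\cdot\|$. We identify $f(x,y)$ with the function $(y,\xi)\mapsto f(F(y)+\sigma\xi,y)$ of two independent variables.

Write $f=\sum_{j\ge0}f_j$ for the orthogonal decomposition by Hermite degree in $\xi$, and let $\Pi_jf=\sum_{i\le j}f_i$. These projections act componentwise on vector fields and commute with multiplication by functions of $y$. We use the standard facts

$$
\Pi_j\nabla_\xi=\nabla_\xi\Pi_{j+1},\qquad\|\nabla_\xi f_j\|^2=j\|f_j\|^2,\qquad\|\nabla_\xi\Pi_jf\|^2\le j\|\Pi_jf\|^2.\tag{5}
$$

Let $\mathsf Af=\mathbb E[f\mid\xi]$. Given an integer $J\ge0$, define

$$
\mathsf Wf=\sum_j2^{-\min(j,J)}f_j,\qquad\|h\|_*^2=\sum_j4^j\|h_j\|^2.
$$

Then $|\langle h,f\rangle|\le\|h\|_*\|\mathsf Wf\|$. The following lemma is the core of the paper.

**Lemma A.1.** *Let $f\in\mathcal H$ satisfy $\mathbb E[f\mid X]=0$. Suppose that $e_0,\dots,e_{J-1}\ge0$ are such that, for each $j<J$ and each polynomial $p$ of degree at most $j$,*

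$$
\|(I-\mathsf A)\Pi_j(f-p(X))\|\le e_j+\sum_{k\ge1}8^{-k}\|\Pi_{j+k}(f-p(X))\|.\tag{6}
$$

*Then*

$$
\|\mathsf Wf\|\le2\Big(\frac34\sum_{j<J}4^{-j}e_j^2\Big)^{1/2}+3\cdot2^{-J}\|f\|.
$$

*Proof.* Put $a_j=\|\Pi_jf\|$, and fix $j<J$. If $\deg p\le j$, then $p(X)$ lies in the range of $\Pi_j$. Moreover, $\mathsf Ap(X)$ equals $p(\sigma\xi)$ plus terms of lower degree. The map $p\mapsto\mathsf Ap(X)$ is therefore a bijection on polynomials of degree at most $j$, as in the classical construction of Appell polynomials.

Choose $p$ with $\mathsf Ap(X)=\mathsf A\Pi_jf$, and set $r=\Pi_jf-p(X)$. Since

$$
\langle\Pi_jf,p(X)\rangle=\langle f,p(X)\rangle=0,
$$

we have $a_j\le\|r\|$. We also have $\mathsf Ar=0$ and $\|\Pi_{j+k}(f-p(X))\|\le\|r\|+a_{j+k}$. Hence (6) gives

$$
\|r\|\le e_j+\tfrac17\|r\|+\sum_{k\ge1}8^{-k}a_{j+k}.
$$

With $\beta_j=2^{-j}a_j$, it follows that

$$
\beta_j\le\tfrac76\,2^{-j}e_j+\tfrac76\sum_{k\ge1}4^{-k}\beta_{j+k}\quad(j<J),\qquad\beta_j\le2^{-j}\|f\|\quad(j\ge J).
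$$

Taking $\ell^2$ norms,

$$
\|\beta\|_{\ell^2}\le\tfrac76\Big(\sum_{j<J}4^{-j}e_j^2\Big)^{1/2}+\tfrac7{18}\|\beta\|_{\ell^2}+\tfrac2{\sqrt3}\,2^{-J}\|f\|.
$$

Finally, $\|\beta\|_{\ell^2}^2=\frac43\sum_j4^{-j}\|f_j\|^2$, so $\|\mathsf Wf\|\le\frac{\sqrt3}2\|\beta\|_{\ell^2}+2^{-J}\|f\|$. Rearranging gives the claim, with constants $21/11\le2$ and $29/11\le3$. ∎

## B Relaxation of the frozen process

We prove a stronger statement, which allows the observable to depend on $x$. Write $P_sh(x,y)=P_s^x[h(x,\cdot)](y)$.

**Proposition B.1.** *Under the assumptions of Theorem 4.1, every $h\in\mathcal H$ satisfies*

$$
\|P_sh-\mathbb E[h\mid X]\|^2\le\big(e^{-s/(12C)}+27\cdot4^{-J}\big)\|h\|_*^2.
$$

A centred function of $Y$ alone has $\|h\|_*^2=\operatorname{Var}_\pi(h)$, so this implies Theorem 4.1.

*Proof.* Let $Df$ be the gradient in $y$ at fixed $x$. The semigroup $P_s$ is self-adjoint on $\mathcal H$, with Dirichlet form $\|Df\|^2$ on $\mathcal D=\{f\in\mathcal H:\|Df\|<\infty\}$. The joint density is positive and continuous, so cutoff and mollification show that $C_c^\infty$ is dense in $\mathcal D$.

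**Step 1: transferring the Poincaré inequality.** For $f\in C_c^\infty$, the gradient in $y$ at fixed $\xi$ is

$$
Df+\sigma^{-1}F'(y)^\top\nabla_\xi f.
$$

This gradient commutes with $\Pi_j$. Applying A1 at each fixed $\xi$, and then (5), gives

$$
\|(I-\mathsf A)\Pi_jf\|\le\sqrt C\,\|\Pi_jDf\|+\frac{\sqrt{C(j+1)}}\sigma\|\Pi_{j+1}f\|.\tag{7}
$$

The same commutation gives

$$
D\Pi_jf-\Pi_jDf=\sigma^{-1}F'(y)^\top\nabla_\xi f_{j+1}.\tag{8}
$$

The right side of (8) has degree exactly $j$ and norm at most $\sigma^{-1}\sqrt{j+1}\,\|f_{j+1}\|$. By density, $\Pi_j$ preserves $\mathcal D$, and (7) and (8) hold on $\mathcal D$.

Polynomials $p(X)$ belong to $\mathcal D$ and satisfy $Dp(X)=0$. For $j<J$, the last coefficient in (7) is at most $1/8$. Thus (6) holds with $e_j=\sqrt C\|\Pi_jDf\|$. Note that

$$
\mathsf W^2=4^{-J}I+\frac34\sum_{j<J}4^{-j}\Pi_j.\tag{9}
$$

For $f\in\mathcal D$ with $\mathbb E[f\mid X]=0$, Lemma A.1 therefore yields

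$$
\|\mathsf Wf\|^2\le8C\|\mathsf WDf\|^2+18\cdot4^{-J}\|f\|^2.\tag{10}
$$

**Step 2: a weighted energy estimate.** We use the exponential weight method of Davies (1987), with Hermite degree in place of distance. By (8), (9) and Cauchy–Schwarz,

$$
\big|\langle D\mathsf W^2f,Df\rangle-\|\mathsf WDf\|^2\big|\le\frac{3\sqrt J}{4\sigma}\sum_{j<J}4^{-j}\|f_{j+1}\|\,\|(Df)_j\|\le\frac{3\sqrt J}{2\sigma}\|\mathsf Wf\|\,\|\mathsf WDf\|.
$$

Now let $f\in\mathcal H$ satisfy $\|f\|=1$ and $\mathbb E[f\mid X]=0$, and put $w(s)=\|\mathsf WP_sf\|^2$. For $s>0$, the function $P_sf$ lies in the domain of the generator, has conditional mean zero, and has norm at most one. Young's inequality, followed by (10) and $J/\sigma^2\le1/(64C)$, gives

$$
\begin{aligned}
w'(s)&=-2\langle D\mathsf W^2P_sf,DP_sf\rangle\le-\|\mathsf WDP_sf\|^2+\frac{9J}{4\sigma^2}w(s)\\
&\le-\Big(\frac18-\frac9{256}\Big)\frac{w(s)}C+\frac9{4C}4^{-J}\le-\frac{w(s)}{12C}+\frac9{4C}4^{-J}.
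\end{aligned}
$$

Since $w(0)\le1$, we obtain $w(s)\le e^{-s/(12C)}+27\cdot4^{-J}$.

**Step 3: duality.** Taking the supremum over such $f$,

$$
\|P_sh-\mathbb E[h\mid X]\|=\sup_f\langle h,P_sf\rangle\le\|h\|_*\sup_f\|\mathsf WP_sf\|.\qquad∎
$$

## C Posterior sampling and score estimation

### C.1 Adding one observation

When $x$ is drawn from (1), step 1 of Algorithm 1 gives $O_i=F(Y)+\sigma\sqrt n\,\xi_i$. Here the $\xi_i$ are independent standard Gaussians, independent of $Y$. Thus $\rho_k:=\rho_{\sigma_k,X_k}$ is the law of $Y$ given $O_1,\dots,O_k$. Set $\rho_0=\pi$, and define

$$
u(y)=\frac{F(y)-\pi(F)}{\sigma\sqrt n},\qquad S=\{y:|u(y)|\le1\}.
$$

**Lemma C.1.** *For each $k$, let $P_k$ and $Q_k$ be Markov kernels determined by $X_k$, with $P_k$ reversible for $\rho_k$. Suppose that, in the space $\mathcal H$ at noise level $\sigma_k$,*

$$
\|P_kh-\mathbb E[h\mid X_k]\|\le\epsilon\|h\|_*\qquad\text{for all }h.
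$$

*Let $\tau_k(y)=\mathrm{TV}(P_k(y,\cdot),Q_k(y,\cdot))$. Then, for an absolute constant $K_0$,*

$$
\mathbb E\,\mathrm{TV}(\pi Q_1\cdots Q_n,\rho_n)\le\sum_{k=1}^n\Big[3\pi(S^c)+K_0\Big(\epsilon+\sqrt{\mathbb E\,\tau_k(Y)^2}\Big)\Big].
$$

*Proof.* Markov kernels contract total variation, so it suffices to bound $\mathbb E\,\mathrm{TV}(\rho_{k-1}Q_k,\rho_k)$ by the $k$th summand. Define

$$
o=\frac{O_k-\pi(F)}{\sigma\sqrt n},\qquad\mathcal L(y)=e^{\langle o,u(y)\rangle-|u(y)|^2/2},\qquad Z=\rho_{k-1}(\mathcal L),\qquad h=\mathbf 1_S/\mathcal L.
$$

Bayes' rule gives $\rho_{k-1}=Zh\rho_k+\mathbf 1_{S^c}\rho_{k-1}$. Let $G=\{\rho_k(S)\ge1/2\}$. Reversibility gives $(h\rho_k)P_k=(P_kh)\rho_k$, and hence

$$
\mathrm{TV}(\rho_{k-1}Q_k,\rho_k)\le\mathbf 1_{G^c}+\rho_{k-1}(S^c)+\mathbf 1_GZ\,\rho_k\big(|P_kh-\rho_k(h)|+h\tau_k\big).\tag{11}
$$

By Markov's inequality, the first two terms have total expectation at most $3\pi(S^c)$. For the last term we need three bounds.

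First, given $O_1,\dots,O_{k-1}$, the vector $o$ has density $Z$ with respect to the standard Gaussian. On $G$ we have $Z\le2\rho_{k-1}(\mathbf 1_S\mathcal L)$. The standard Gaussian integral of $\mathcal L(y)^5$ in $o$ equals $e^{10|u(y)|^2}$. Jensen's inequality therefore gives

$$
\mathbb E[\mathbf 1_GZ^4]\le32e^{10}.
$$

Second, $o=u(Y)+\xi_k$. Writing $u=u(Y)$, we have $h(Y)=\mathbf 1_S(Y)e^{-\langle\xi_k,u\rangle-|u|^2/2}$, so

$$
\mathbb E\,h(Y)^4\le e^6.
$$

Third, the noise variable at level $k$ is $\xi=k^{-1/2}\sum_{i\le k}\xi_i$. The vector

$$
\zeta=\xi_k-\xi/\sqrt k=(O_k-X_k)/(\sigma\sqrt n)
$$

has law $\mathcal N(0,(1-1/k)I)$ and is independent of $(Y,\xi)$. For fixed $\zeta$, the function $h$ belongs to $\mathcal H$ and factors as

$$
h=\mathbf 1_S\,e^{-\langle\zeta,u\rangle-(1-1/k)|u|^2/2}\cdot e^{-\langle\xi,u\rangle/\sqrt k-|u|^2/(2k)}.
$$

For fixed $y$, the degree-$j$ part of the last factor has squared Gaussian norm $(|u|^2/k)^j/j!$. Consequently

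$$
\mathbb E_\zeta\|h\|_*^2=\mathbb E\big[\mathbf 1_S\,e^{(1+3/k)|u|^2}\big]\le e^4.
$$

Applying the hypothesis for each $\zeta$ gives $\mathbb E|P_kh(Y)-\rho_k(h)|^2\le e^4\epsilon^2$.

The conditional law of $Y$ given $O_1,\dots,O_k$ is $\rho_k$. By Hölder's inequality and the three bounds, the last term of (11) thus has expectation at most $K_0\big(\epsilon+(\mathbb E\,\tau_k(Y)^2)^{1/2}\big)$. ∎

### C.2 Proof of Theorem 4.2

Let $P_k$ be the kernel of (3) at level $k$, run for time $s$, and let $Q_k$ be its Euler approximation. Since $\sigma_k^2\ge KC\Lambda$, Proposition B.1 allows

$$
\epsilon^2=e^{-K\Lambda/12}+27\cdot4^{-\lfloor K\Lambda/64\rfloor}.
$$

**Tails.** By A1, $\mathbb E|F(Y)-\pi(F)|^2\le C\,\mathbb E\|F'(Y)\|_{\mathrm{HS}}^2\le Cd$. Our choice of $n$ gives $\sigma\sqrt n\ge2\sqrt{Cd}$ and $\sigma\sqrt n\ge\sqrt{KC}\,\Lambda$. Hence (4) implies

$$
\pi(S^c)\le3e^{-\sqrt K\Lambda/2}.
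$$

**Discretisation.** Let $b=\nabla\log\rho_k$, and let $(Y_t)$ be the stationary diffusion (3) given $X_k$. Write $t_-$ for the last grid point before $t$. Girsanov's theorem and Pinsker's inequality, used as in Dalalyan (2017), give

$$
\mathbb E\,\tau_k(Y)^2\le\frac18\int_0^s\mathbb E|b(Y_t)-b(Y_{t_-})|^2\,\mathrm dt.
$$

By A1 and A2,

$$
|b(y')-b(y)|\le\big(L+\sigma_k^{-2}+\sigma_k^{-2}L_F|X_k-F(y)|\big)|y'-y|.
$$

The vector $(X_k-F(Y_{t_-}))/\sigma_k$ is standard Gaussian. At $y=Y_{t_-}$, the prefactor therefore has $L^4$ norm at most $2\bar L$.

For the increment we use the forward–backward argument of Lyons and Zheng (1988). By reversibility, both vectors

$$
\pm(Y_t-Y_{t_-})-\int_{t_-}^tb(Y_r)\,\mathrm dr
$$

have law $\mathcal N(0,2(t-t_-)I)$. Subtracting them gives $\|Y_t-Y_{t_-}\|_{L^4}^2\le4sd/M$. It follows that

$$
\mathbb E\,\tau_k(Y)^2\le\frac{2s^2\bar L^2d}M\le\frac{2\delta^2}{Kn^2}.
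$$

**Conclusion.** Averaging over the bridge can only decrease total variation. Lemma C.1 thus gives

$$
\mathbb E\,\mathrm{TV}(\hat\rho_X,\rho_{\sigma,X})\le n\big(9e^{-\sqrt K\Lambda/2}+K_0\epsilon\big)+K_0\delta\sqrt{2/K}.
$$

We have $\Lambda\ge1$ and $\delta\ge e^{-\Lambda}$, and $n\le2e^\Lambda$ when $K\ge4$. The right side is therefore at most $\delta$ for a sufficiently large absolute $K$. ∎

### C.3 Proof of Corollary 4.3

Let $T$ be the projection onto the centred ball of radius $B=\sqrt d+\sqrt{2\log(12/\eta^2)}$. Gaussian concentration gives $\mathbb E|\xi-T\xi|^2\le\eta^2/6$.

Run Algorithm 1 independently $N=\lceil3B^2/\eta^2\rceil$ times, with $\delta=\eta^2/(24B^2)$. This is permitted because $\log(ed/\delta)=O(\log(ed/\eta))$. Return

$$
\hat s(x)=-\frac1{\sigma N}\sum_{i=1}^NT\Big(\frac{x-\hat Y_i}\sigma\Big).
$$

By (2), $\sigma\nabla\log\mu_\sigma(X)=-\mathbb E[\xi\mid X]$. Given $X$, the variance of $\sigma\hat s$ is at most $B^2/N$. Its bias has norm at most

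$$
2B\,\mathrm{TV}(\hat\rho_X,\rho_{\sigma,X})+\big|\mathbb E[\xi-T\xi\mid X]\big|.
$$

The mean squared error is thus at most $B^2/N+8B^2\delta+\eta^2/3\le\eta^2$. ∎

## D Finite state spaces

We prove Theorem 4.4, assuming that $F$ is not constant, since that case is trivial. Fix a noise level $\sigma$ with $J=\lfloor\sigma^2/(64C)\rfloor\ge1$. For $f\in\mathcal H$, put $g_y(\xi)=f(F(y)+\sigma\xi,y)$. Let $\|\cdot\|_\xi$ denote the Gaussian $L^2$ norm.

For a transition $(y,y')$ of $P$, set

$$
z=\frac{F(y')-F(y)}\sigma,\qquad H(\xi)=g_y(\xi)-g_{y'}(\xi-z),\qquad\omega(\xi)=\min\big(1,e^{\langle z,\xi\rangle-|z|^2/2}\big).
$$

Then $|z|\sqrt J\le1/8$. The non-lazy Metropolis kernel has Dirichlet form on $\mathcal H$ equal to

$$
\mathcal E(f)=\frac12\sum_{y,y'}\pi(y)P(y,y')\,\|\sqrt\omega\,H\|_\xi^2.
$$

This is unchanged when a function of $X$ is added to $f$.

**Removing the acceptance probability.** Let $j<J$, and let $p$ be a polynomial of degree at most $j$. Taylor's formula and (5) give $\|p(\cdot-z)\|_\xi\le e^{|z|\sqrt j}\|p\|_\xi$. Hence

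$$
\|p/\sqrt\omega\|_\xi^2\le\|p\|_\xi^2+e^{|z|^2}\|p(\cdot-z)\|_\xi^2\le4\|p\|_\xi^2.
$$

Define $\Pi_jH$ through the Hermite coefficients of $H$. Duality gives $\|\Pi_jH\|_\xi\le2\|\sqrt\omega\,H\|_\xi$.

**Removing the shift.** With $\partial_z=\langle z,\nabla_\xi\rangle$, we have

$$
\Pi_jg_y-\Pi_jg_{y'}=\Pi_jH+\sum_{k\ge1}\frac{(-\partial_z)^k}{k!}\Pi_{j+k}g_{y'}.\tag{12}
$$

For polynomials this is Taylor's formula. It extends to Gaussian $L^2$ by continuity, because (5) gives

$$
\|\partial_z^k\Pi_{j+k}g_{y'}\|_\xi\le|z|^{k-1}\sqrt{(j+k-1)!/j!}\;\|\partial_z\Pi_{j+k}g_{y'}\|_\xi.
$$

Reversibility of $P$, A3 and (5) also give

$$
\sum_{y,y'}\pi(y)P(y,y')\|\partial_z\Pi_{j+k}g_{y'}\|_\xi^2\le\frac{v(j+k)}{\sigma^2}\|\Pi_{j+k}f\|^2.
$$

Apply the spectral gap of $P$ at each fixed $\xi$, and insert (12). Since $(j+k)!/j!\le k!\,J^k$, Minkowski's inequality yields

$$
\|(I-\mathsf A)\Pi_jf\|\le2\sqrt{\mathcal E(f)/\gamma}+\sum_{k\ge1}\Big(\frac{\sqrt{CJ}}\sigma\Big)^k\|\Pi_{j+k}f\|.
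$$

Applied to $f-p(X)$, this is (6) with $e_j=2\sqrt{\mathcal E(f)/\gamma}$. Whenever $\mathbb E[f\mid X]=0$, Lemma A.1 therefore gives

$$
\|\mathsf Wf\|\le4\sqrt{\mathcal E(f)/\gamma}+3\cdot2^{-J}\|f\|.
$$

**Conclusion.** The lazy kernel $Q$ has spectrum in $[0,1]$. Thus

$$
\mathcal E(Q^sf)\le\sup_{\lambda\in[0,1]}2(1-\lambda)\lambda^{2s}\,\|f\|^2\le\|f\|^2/s.
$$

Step 3 of Appendix B now gives

$$
\|Q^sh-\mathbb E[h\mid X]\|\le\big(4/\sqrt{\gamma s}+3\cdot2^{-J}\big)\|h\|_*.
$$

The same bound holds at every $\sigma_k\ge\sigma$. Apply Lemma C.1 with $P_k=Q_k$. Our choice of $n$ makes $S=\Omega$, so the error is at most $nK_0(4/\sqrt{\gamma s}+3\cdot2^{-J})$. This is at most $\delta$ for large $K$. ∎

## E Necessity of the logarithm

We prove Theorem 4.5 by constructing a random target with an absolute Poincaré constant $C_0\ge1$ and smoothness constant $o(d^2)$. Rescaling space by $\sqrt{C_0}$ then gives the stated normalisation, after decreasing $c$. Set

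$$
R=\frac{\log d}{16},\qquad p=\lceil d^{1/4}\rceil,\qquad q=\Big\lfloor\frac{R^2}{2048\sigma^2}\Big\rfloor,
$$

and assume $1\le\sigma^2\le R/6144$. Then $3R-1\le q\le R^2$. We show that $2^{q/2}=d^{\Omega(\log d/\sigma^2)}$ queries do not suffice. All asymptotic estimates are as $d\to\infty$, uniformly over this range of $\sigma$.

### E.1 Construction

Let $U(t)=\sqrt{1+t^2}$ and $\nu\propto e^{-U}$ on $\mathbb R$. This symmetric log-concave law has a finite Poincaré constant $c_0$, and $\nu([t,\infty))\gtrsim e^{-t}$ for $t\ge0$.

Choose a smooth $\phi$ with $0\le\phi'\le1$ and $|\phi''|\le1$, equal to $0$ on $(-\infty,0]$ and to $R$ on $[2R,\infty)$. Fix an even smooth $\psi_0:\mathbb R\to[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For $z\in\mathbb R^q$, put $\psi(z)=\prod_i\psi_0(p^2z_i)$.

A *codebook* assigns to each address $\alpha\in\{\pm1\}^q$ an independent uniform vector $c_\alpha\in\{\pm p^{-1/2}\}^p$. Given a codebook, draw $(r,z_0,w_0)\in\mathbb R\times\mathbb R^q\times\mathbb R^p$ with independent coordinates of law $\nu$. A *block* is the vector $(r,z,w)$, where

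$$
z=z_0/p,\qquad w=\phi(r)\psi(z)\,c_{\operatorname{sgn}z}+w_0/p.
$$

The target is the product of $\lfloor d/(3p)\rfloor$ blocks with independent codebooks, padded to dimension $d$ by copies of $\nu$.

**Smoothness and queries.** A block has potential

$$
U(r)+\sum_iU(pz_i)+\sum_iU\big(p[w-\phi(r)\psi(z)c_{\operatorname{sgn}z}]_i\big).
$$

It is smooth because $\psi$ vanishes near the coordinate hyperplanes. We have $|U'|,|U''|\le1$, $|\nabla\psi|=O(\sqrt q\,p^2)$ and $\|\nabla^2\psi\|=O(qp^4)$. The Hessian therefore has norm $O(R^2qp^6)=o(d^2)$.

Either kind of query can be answered by reading one codeword in each block. We grant the algorithm this stronger access.

**Poincaré constant.** Given $z$, the pair $(r,w)$ is a $\sqrt3$-Lipschitz image of $(r,w_0)$. Its conditional Poincaré constant is thus at most $3c_0$.

For a test function $f$, let $\bar f(z)=\mathbb E[f\mid z,\ r\le0]$. The event $\{r\le0\}$ has conditional probability $1/2$, so $|\bar f-\mathbb E[f\mid z]|^2\le2\operatorname{Var}(f\mid z)$. Hence

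$$
\mathbb E(f-\bar f)^2\le3\,\mathbb E\operatorname{Var}(f\mid z)\le9c_0\,\mathbb E|\nabla_{r,w}f|^2.
$$

On $\{r\le0\}$, the pair $(r,w)$ is independent of $z$. Thus $\nabla\bar f=\mathbb E[\nabla_zf\mid z,\ r\le0]$, and $\operatorname{Var}(\bar f)\le2c_0\,\mathbb E|\nabla_zf|^2$. Together these give $\operatorname{Var}(f)\le18c_0\,\mathbb E|\nabla f|^2$. By tensorisation, we may take $C_0=\max(1,18c_0)$ for every choice of codebooks.

### E.2 The posterior finds the codeword

Consider one block. Call it *active* if $r\ge2R$ and $\psi(z)=1$. This has probability $\Omega(e^{-2R})=\Omega(d^{-1/8})$. Given activity, the address $\alpha=\operatorname{sgn}z$ is uniform and $w=Rc_\alpha+w_0/p$.

Call a vector $a\in\mathbb R^p$ *aligned* if $|a|\le2R$ and $\langle a,c_\alpha\rangle\ge R/2$.

Fix the codebooks. Let $Y'$ be an exact posterior draw, conditionally independent of $Y$ given $X$, and put $\xi'=(X-Y')/\sigma$. Then $(Y',\xi')$ has the law of $(Y,\xi)$. Primes will denote quantities computed from this pair.

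Let $\xi_w$ be the observation noise in the $w$ coordinates, and let $\Xi=\max_\beta|\langle\xi_w,c_\beta\rangle|$. Then $\mathbb Ee^{\Xi^2/4}\le\sqrt2\cdot2^q$. The same bound holds for $\Xi'$ and, by Jensen's inequality, for $\mathbb E[\Xi\mid X]$. By Markov's inequality, the bounds

$$
\max\big(\Xi,\ \Xi',\ \mathbb E[\Xi\mid X]\big)\le\frac R{16\sigma},\qquad\max\big(|w_0|,\ |w_0'|,\ \mathbb E[|w_0|\mid X]\big)\le p
$$

fail with probability

$$
O\big(2^qe^{-R^2/(1024\sigma^2)}+1/p\big)=O\big(e^{-3R}+d^{-1/4}\big).
$$

This is negligible compared with the probability of activity.

Suppose that the block is active and these bounds hold. We have

$$
w'=w+\sigma\xi_w-\sigma\xi'_w,\qquad\mathbb E[w\mid X]=w+\sigma\xi_w-\sigma\mathbb E[\xi_w\mid X].
$$

Both vectors have inner product at least $R-1-R/8\ge3R/4$ with $c_\alpha$. Both have norm at most $R+1$. Hence, given activity, with probability $1-o(1)$ every vector within distance $R/4$ of $w'$ or of $\mathbb E[w\mid X]$ is aligned.

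### E.3 An algorithm does not

Now average over the codebook, and condition on activity. The other blocks are independent of this one and can be treated as internal randomness of the algorithm. We compare the real run with a run modified in two ways.

First, replace the observed coordinates $z+\sigma\xi_z$ by an independent $\mathcal N(0,\sigma^2I_q)$ vector. The two can be coupled to agree except with probability at most $\mathbb E[|z|\mid\text{active}]/(2\sigma)=o(1)$.

Second, resample the entry at address $\alpha$ in the codebook used to answer queries. The original $c_\alpha$ remains in the observation.

In the modified run, $\alpha$ is independent of both the input and the oracle. The algorithm therefore reads that address with probability at most $2^{q/2}2^{-q}=o(1)$. So the two runs agree with probability $1-o(1)$.

Reveal $w_0$ to the modified run as well. Its only information about the original $c_\alpha$ is then $t=Rc_\alpha+\sigma\xi_w$. Given $t$, the coordinates of $c_\alpha$ are independent, with variances at most $1/p$ and means

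$$
p^{-1/2}\tanh\Big(\frac{Rt_i}{\sigma^2\sqrt p}\Big).
$$

Using $|\tanh a|\le|a|$, $\sigma\ge1$ and $R^2\le p$, any unit vector $\theta$ produced by this run satisfies

$$
\mathbb E\langle\theta,c_\alpha\rangle^2\le\frac{1+2R^2}p=o(1).
$$

The direction of an aligned vector has $\langle\theta,c_\alpha\rangle\ge1/4$. Hence the real run produces an aligned vector for this block with conditional probability $o(1)$.

### E.4 Conclusion

There are $\Omega(d^{3/4})$ blocks, so one is active with probability $1-o(1)$. Condition on the index of the first active block. That block is then distributed as an active block, independently of the others. Since the posterior factorises over blocks, Sections E.2 and E.3 apply to it.

For a sampler, the $w$ coordinates of an exact posterior draw are aligned with probability $1-o(1)$. Those of the output are aligned with probability $o(1)$. Both draws are conditionally independent of $Y$ given $X$ and the codebooks. Their mean total variation distance is therefore $1-o(1)$.

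For a score estimator, apply Section E.3 to $X+\sigma^2\hat s$. With probability $1-o(1)$, this vector is farther than $R/4$ from $\mathbb E[Y\mid X]$. By (2),

$$
\sigma^2\,\mathbb E|\hat s-\nabla\log\mu_\sigma(X)|^2\ge(1-o(1))\frac{R^2}{16\sigma^2}\ge1
$$

for large $d$. Each bound holds on average over the codebooks, and hence for some fixed choice of them. ∎
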